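# Split equality fixed point problems with unbounded operators: an exact solvability criterion, and sharp complexity bounds for tame problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for the split equality fixed point problem avoid computing the operator norms, but their theory needs these norms to be finite. We study consistent problems with closed, densely defined operators and with quasi-nonexpansive mappings satisfying the usual demiclosedness condition. The operators are accessed only by applying them and their adjoints to vectors.

We give an explicit algorithm that stores a fixed number of vectors and converges strongly whenever each computed value of the mappings has a determinate Stieltjes moment sequence. Conversely, every indeterminate sequence yields a family of problems that no deterministic algorithm solves, even weakly. Thus a condition on moments that is stable under multiplying the measure by squares of polynomials guarantees solvability exactly when it forces determinacy.

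For problems satisfying a tameness condition with growth sequence $(a_k)$, the sum $\sum_{k\le N}1/a_k$ governs what deterministic algorithms can achieve with $N$ queries. For small tolerances $\delta\le\varepsilon$, a sum of order $1/(\varepsilon\delta)$ is necessary and sufficient to reach fixed point residual $\varepsilon$ and coupling residual $\delta$. For constraints given by projections the order is $1/\delta$. The upper bounds need no knowledge of $(a_k)$.

**Keywords:** Split equality fixed point problem, quasi-nonexpansive mappings, unbounded operators, moment problem, strong convergence, oracle complexity.

**MSC(2020):** Primary: 47J25; Secondary: 47H09, 44A60, 65Y20.

## 1. Introduction

Let $U$ be a self-mapping of a real Hilbert space $H$ whose fixed point set $F(U)$ is nonempty. It is *quasi-nonexpansive* if $\|Uz-p\|\le\|z-p\|$ for all $z\in H$ and $p\in F(U)$. The mapping $I-U$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$ imply $z\in F(U)$.

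Let $S$ and $T$ be mappings with both properties on Hilbert spaces $H_1$ and $H_2$. Let $A$ and $B$ be linear operators from these spaces to a Hilbert space $H_3$. Moudafi's split equality fixed point problem (SEFP) [14] asks for

$$x\in F(S),\quad y\in F(T),\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the problem of Censor and Segal [5].

The step sizes in the first algorithms for (1.1) depend on $\|A\|$ and $\|B\|$. Following López et al. [11], Zhao [19] computed them from the current residual instead and obtained weak convergence. Shehu, Ogbuisi and Iyiola [16] added anchoring in the manner of Halpern [9]. With $z=(x,y)$, $U=S\times T$ and $Gz=Ax-By$, their scheme is

$$\begin{cases}u_n=z_n-\gamma_nG^*Gz_n,\\ z_{n+1}=(1-\alpha_n-t_n)u_n+\alpha_nUu_n+t_nu,\end{cases} \tag{1.2}$$

where $\alpha_n,t_n\in(0,1)$ satisfy

$$t_n\to0,\quad \sum t_n=\infty,\quad \alpha_n+t_n<1,\quad 0<\liminf\alpha_n\le\limsup\alpha_n<1. \tag{1.3}$$

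**Theorem 1.1** ([16]). *Let $A,B$ be bounded, let (1.1) be consistent and assume (1.3). Suppose that for some $\epsilon>0$,*
$$\epsilon<\gamma_n<\frac{2\|Gz_n\|^2}{\|G^*Gz_n\|^2}-\epsilon\qquad\text{whenever }Gz_n\ne0 .$$
*Then (1.2) converges strongly to a solution.*

No operator norm occurs in (1.2). It is therefore natural to ask whether the norms need to be finite, and what takes their place when they are not. Differential operators on $L^2$ and incidence operators of graphs of unbounded degree are basic cases. The scheme (1.2) itself fails in this setting, even for a diagonal operator and a linear nonexpansive mapping (Example 5.1).

The closest work we know concerns linear equations. Caruso and Michelangeli proved that conjugate gradients converge for an unbounded nonnegative self-adjoint operator with quasi-analytic data; see [2] and [3, Theorem 3.1]. In [4] they ask what happens beyond quasi-analyticity. The link between moment problems and self-adjoint extensions is classical [1, 13, 17]. Lower complexity bounds for bounded linear equations are given in [8, 15].

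In this paper we answer the question for the nonlinear problem (1.1), when the operators can only be applied to vectors. Call $v$ *determinate* if the numbers $\langle (G^*G)^kv,v\rangle$ are the moments of exactly one measure on $[0,\infty)$.

1. An explicit algorithm converges strongly to the solution nearest to the anchor, provided the values of $U$ are supplied, exactly or approximately, as determinate vectors (Theorem 3.2). No uniformity among these vectors is required, and their moments may grow arbitrarily fast.
2. Every indeterminate moment sequence defeats all deterministic algorithms (Theorem 3.3). This gives an exact solvability criterion (Corollary 3.4).
3. For the tame problems of Definition 3.5, which include all problems with bounded operators, we prove matching upper and lower bounds for deterministic algorithms (Theorems 3.8 and 3.9).

Several of our tools are known. The first algorithm uses Craig's recurrence [7] and the averaging that converts it into the least squares conjugate gradient method [10]. The second uses the Chen–Teboulle step [6] with backtracking in the spirit of Malitsky and Pock [12]. The lower complexity bound uses the resisting oracle technique of [15].

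## 2. Preliminaries

Throughout, $A$ and $B$ are closed and densely defined. If one of them is bounded, then $G(x,y)=Ax-By$ is closed. In general we take $G(x,y,w)=(Ax-w,By-w)$, which is closed, and $U=S\times T\times I$. In both cases (1.1) becomes

$$\text{find } z\in\Gamma:=F(U)\cap\ker G. \tag{2.1}$$

Our standing assumptions are that $G:D(G)\subset H\to H'$ is closed and densely defined, $U$ is quasi-nonexpansive, $I-U$ is demiclosed at $0$, and $\Gamma\neq\emptyset$. Then $\Gamma$ is closed and convex. Conversely, (2.1) is the case $H_2=\{0\}$ of (1.1), so our negative results also concern the SEFP.

Put $L=G^*G$ and $D^\infty=\bigcap_kD(L^k)$. A vector $v\in D^\infty$ has the *moment sequence*
$$s_k(v)=\langle L^kv,v\rangle=\int_{[0,\infty)}\lambda^k\,d\mu_v(\lambda),\qquad k\ge0,$$
where $\mu_v$ is its spectral measure. A measure on $[0,\infty)$ with finite moments, or its moment sequence, is *determinate* if no other measure on $[0,\infty)$ has the same moments. Carleman's condition $\sum_k s_k^{-1/(2k)}=\infty$ is sufficient for this [1, 17]. In particular, vectors with bounded spectral support are determinate, so determinate vectors are dense in $H$.

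**Definition 2.1.** An *algorithm* is a deterministic procedure that knows the spaces and may compute freely with vectors. It learns about the problem only by querying $G$, $G^*$ or $U$ at vectors of its choice. A query outside the relevant domain receives the answer "undefined".

**Lemma 2.2** ([1, 17]). *If a measure with finite moments shares them with another measure on $\mathbb R$, then its orthonormal polynomials satisfy $\sum_n p_n(0)^2<\infty$.*

For a measure $\mu$ on $[0,\infty)$ with finite moments, set
$$\rho_i(\mu)=\inf\Big\{\int\lambda^iq^2\,d\mu:\ q\text{ a real polynomial},\ q(0)=1\Big\},\qquad i=0,1 .$$
The next lemma is a form of Stieltjes' classical criterion. We include a proof because we shall reuse its operators, which correspond to the Friedrichs and Krein extensions (compare [17]).

**Lemma 2.3.** *The measure $\mu$ is indeterminate if and only if $\rho_0(\mu)>0$ and $\rho_1(\mu)>0$.*

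*Proof.* Suppose $\mu'\ne\mu$ is a measure on $[0,\infty)$ with the same moments. Since the total masses agree, $\lambda\mu'\ne\lambda\mu$. Lemma 2.2 therefore applies to both $\mu$ and $\lambda\mu$. Expanding $q$ in orthonormal polynomials and using the Cauchy–Schwarz inequality gives $\rho_0,\rho_1>0$.

Conversely, let $\rho_0,\rho_1>0$, and let $X$ be the closure of the polynomials in $L^2(\mu)$. Since $\rho_0>0$, there is $\kappa\in X$ with $\langle q,\kappa\rangle=q(0)$ for every polynomial $q$. Let $G_0$ be the closure of $q\mapsto\sqrt\lambda\,q$, acting from $X$ to $L^2(\mu)$. Then

$$\langle G_0f,G_0q\rangle=\langle f,\lambda q\rangle\quad(f\in D(G_0)),\qquad \langle\kappa,\lambda q\rangle=0. \tag{2.2}$$

We claim that

$$\ker G_0=\{0\},\qquad \kappa\notin D(G_0). \tag{2.3}$$

If $G_0f=0$, then $f$ vanishes almost everywhere on $(0,\infty)$, and there are polynomials $q_n\to f$ with $\int\lambda q_n^2\,d\mu\to0$. Since $\rho_1>0$, we have $q_n(0)\to0$. So $f$ also vanishes at a possible atom at $0$, and $f=0$. If $\kappa\in D(G_0)$, then by (2.2) the vector $G_0\kappa$ is orthogonal to all $G_0q$, and hence to itself. This gives $\kappa=0$, contradicting $\langle1,\kappa\rangle=1$.

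Extend $G_0$ to an operator $G_1$ on $D(G_0)+\mathbb R\kappa$ by $G_1\kappa=0$. It is closed, because its graph is the sum of a closed subspace and a line. By (2.2), $G_i^*G_iq=\lambda q$ for $i=0,1$. The spectral measures of the vector $1$ for these two operators therefore both have the moments of $\mu$. Their masses at $0$ are $0$ and $\|\kappa\|^{-2}$, so $\mu$ is indeterminate. ∎

**Lemma 2.4** ([18]). *Let $\Delta_n\ge0$ and $\Delta_{n+1}\le(1-t_n)\Delta_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $\Delta_n\to0$.*

We use the standard anchoring argument in the following form.

**Lemma 2.5.** *Let $\Gamma$ be nonempty, closed and convex, and let $p=P_\Gamma u$. Let $z_{n+1}=(1-t_n)y_n+t_nu$, where $t_n\in(0,1)$, $t_n\to0$ and $\sum t_n=\infty$. Suppose that*
$$\|y_n-p\|^2\le(\|z_n-p\|+\eta_n)^2-D_n,$$
*with $D_n,\eta_n\ge0$ and $\eta_n/t_n\to0$. Suppose also that along any subsequence on which $D_n\to0$, all weak cluster points of $y_n$ lie in $\Gamma$. Then $z_n\to p$.*

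*Proof.* We have $\|z_{n+1}-p\|\le(1-t_n)\|z_n-p\|+t_n(\|u-p\|+\eta_n/t_n)$. So $z_n$ and $y_n$ are bounded, and $z_{n+1}-y_n\to0$. With $\Delta_n=\|z_n-p\|^2$ and a suitable constant $c$,
$$\Delta_{n+1}\le(1-t_n)\|y_n-p\|^2+2t_n\langle u-p,z_{n+1}-p\rangle\le(1-t_n)\Delta_n+t_nb_n,$$
where
$$b_n=c\,\eta_n/t_n-(1-t_n)D_n/t_n+2\langle u-p,z_{n+1}-p\rangle .$$
Suppose $b_n\ge b>0$ along a subsequence. Then $D_n\to0$ along it, so the weak cluster points of $z_{n+1}$ lie in $\Gamma$. Since $\langle u-p,z-p\rangle\le0$ for $z\in\Gamma$, this contradicts $b_n\ge b$. Now apply Lemma 2.4. ∎

## 3. Main results

### 3.1. Strong convergence for determinate data

For $v\in D^\infty$ and $\eta>0$, define $\Phi(v,\eta)$ as follows. Start from $x_0=v$ and $d_{-1}=0$. For $k=0,1,\dots$:

1. Put $r_k=Gx_k$. If $r_k=0$, return $x_k$.
2. Put $\omega_k=\sum_{i\le k}\|r_i\|^{-2}$ and $\bar x_k=\omega_k^{-1}\sum_{i\le k}\|r_i\|^{-2}x_i$. If $\omega_k\ge\eta^{-2}$, return $\bar x_k$.
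3. If $\|x_k\|\le\eta$, return $0$.
4. Put $d_k=d_{k-1}+G^*r_k/\|r_k\|^2$ and $x_{k+1}=x_k-d_k/\|d_k\|^2$.

The sums can be updated recursively, so a fixed number of vectors is stored. The move from $x_0$ to $x_1$ is the gradient step of (1.2), with step size at the midpoint of the interval in Theorem 1.1. The stopping tests in steps 2 and 3 correspond to the two ways in which a measure can be determinate in Lemma 2.3.

**Lemma 3.1.** *If $v$ is determinate, the procedure stops. Its output $w$ satisfies $\|Gw\|\le\eta$, and there is $v'$ with $\|v'-v\|\le\eta$ such that*

$$\|w-p\|^2+\|w-v'\|^2\le\|v'-p\|^2\qquad\text{for all }p\in\ker G. \tag{3.1}$$

*Proof.* Let $\mathcal K_k=\operatorname{span}\{Lv,\dots,L^kv\}$. We show by induction that $x_k=v-P_{\mathcal K_k}v$ and that $d_0,\dots,d_{k-1}$ is an orthogonal basis of $\mathcal K_k$.

Assume this up to $k$, and suppose step 4 is reached. For $i<j\le k$ we have $Lx_i\in\mathcal K_j$, so $\langle r_i,r_j\rangle=\langle Lx_i,x_j\rangle=0$. Hence
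$$\langle d_k,x_j\rangle=\sum_{i\le k}\frac{\langle r_i,r_j\rangle}{\|r_i\|^2}=1\qquad(j\le k).$$
Thus $d_k\ne0$. For $j<k$ it is orthogonal to $x_j-x_{j+1}$, and hence to $d_j$. Since $d_k\in\mathcal K_{k+1}$, the vectors $d_0,\dots,d_k$ form an orthogonal basis of that space. The vector $x_{k+1}$ is orthogonal to all of them, and $v-x_{k+1}\in\mathcal K_{k+1}$. This completes the induction.

The affine hull of $x_0,\dots,x_k$ is
$$v+\mathcal K_k=\{q(L)v:\deg q\le k,\ q(0)=1\}.$$
On this set, $x_k$ minimizes the norm. Since the $r_i$ are orthogonal, $\bar x_k$ minimizes $\|G\cdot\|^2$ there, with value $1/\omega_k$. If the procedure never stopped, we would have $\rho_0(\mu_v),\rho_1(\mu_v)\ge\eta^2$, contrary to Lemma 2.3. The bound $\|Gw\|\le\eta$ also follows.

Every $p\in\ker G$ is orthogonal to $\mathcal K_i$, so $\|x_i-p\|^2+\|x_i-v\|^2=\|v-p\|^2$. By convexity, (3.1) holds with $v'=v$ for the outputs of steps 1 and 2. In step 3 take $v'=v-x_k\in\mathcal K_k$; then (3.1) is an equality. ∎

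**Theorem 3.2.** *Under the standing assumptions, let $\alpha_n,t_n$ satisfy (1.3), and let $\eta_n>0$ with $\eta_n/t_n\to0$. For arbitrary $u,z_0\in H$, define*

$$\begin{cases}w_n=\Phi(v_n,\eta_n),\\ z_{n+1}=(1-\alpha_n-t_n)z_n+\alpha_nw_n+t_nu,\end{cases} \tag{3.2}$$

*where $v_n$ is any determinate vector with $\|v_n-Uz_n\|\le\eta_n$. Then $z_n\to P_\Gamma u$, $w_n\to P_\Gamma u$ and $Gw_n\to0$.*

*Proof.* Let $p=P_\Gamma u$, $\beta_n=\alpha_n/(1-t_n)$ and $y_n=(1-\beta_n)z_n+\beta_nw_n$, so that $z_{n+1}=(1-t_n)y_n+t_nu$. Take $v_n'$ from Lemma 3.1. Then $\|v'_n-Uz_n\|\le2\eta_n$, and so $\|v_n'-p\|\le\|z_n-p\|+2\eta_n$. By (3.1),
$$\|y_n-p\|^2\le(\|z_n-p\|+2\eta_n)^2-D_n,$$
where
$$D_n=\beta_n\|w_n-v_n'\|^2+\beta_n(1-\beta_n)\|z_n-w_n\|^2 .$$

Suppose $D_n\to0$ along a subsequence. By (1.3), the differences $z_n-w_n$, $z_n-y_n$ and $z_n-Uz_n$ tend to $0$ along it. Every weak cluster point of $y_n$ then lies in $F(U)$ by demiclosedness. It also lies in $\ker G$, because $\|Gw_n\|\le\eta_n\to0$ and the graph of $G$ is weakly closed.

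Lemma 2.5 gives $z_n\to p$. Finally, $\|w_n-p\|\le\|z_n-p\|+2\eta_n\to0$. ∎

The operator is never applied to $z_n$, and each $v_n$ is processed separately. For this reason sums of the $v_n$ need not be determinate.

### 3.2. Necessity of determinacy

**Theorem 3.3.** *Let $\mu$ be any indeterminate measure on $[0,\infty)$. There are Hilbert spaces $H,H'$, a projection $U$ onto a closed hyperplane of $H$, a subspace $E\subset H$, and closed densely defined operators $G_\theta$ $(\theta\in\mathbb R)$ with the following properties.*

*(a) For each $\theta$, problem (2.1) has exactly one solution.*

*(b) $E$ is invariant under $U$ and under every $G_\theta^*G_\theta$. Each vector of $E$ has the moments of $q^2\mu$ for some polynomial $q$.*

*(c) For every algorithm, the output sequence converges weakly to the solution for at most countably many $\theta$.*

*Proof.* Use $X$, $\kappa$ and the injective operator $G_0$ from the proof of Lemma 2.3. Let $H=X\oplus X$ and $H'=L^2(\mu)\oplus L^2(\mu)$, and let $\widehat G$ be the direct sum of two copies of that operator. Put $p_\theta=(\kappa,\theta\kappa)$.

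For the rest of this proof, $G_\theta$ denotes the extension of $\widehat G$ to $D(\widehat G)+\mathbb Rp_\theta$ that vanishes at $p_\theta$. By (2.3) it is well defined and closed, with kernel $\mathbb Rp_\theta$. Let $U$ be the projection onto $\{z:\langle z,(1,0)\rangle=1\}$. Since $\langle\kappa,1\rangle=1$, the only solution is $p_\theta$. This proves (a).

Let $E=\{(q,0):q\text{ a polynomial}\}$. By (2.2), $G_\theta^*G_\theta(q,0)=(\lambda q,0)$. The mapping $U$ only adds multiples of $(1,0)$. This proves (b).

For (c), we show that every query has a *generic answer*, which is correct for all but at most one $\theta$.

- The values of $U$ do not depend on $\theta$.
- If $z\in D(\widehat G)$, then $G_\theta z=\widehat Gz$ for all $\theta$. Otherwise $z\in D(G_\theta)$ for at most one $\theta$, since $\kappa$ lies outside the domain in (2.3). The generic answer is then "undefined".
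- The operator $G_\theta^*$ is the restriction of $\widehat G^*$ to those $\xi$ with $\langle\widehat G^*\xi,p_\theta\rangle=0$. This condition is affine in $\theta$, so it holds for all $\theta$ or for at most one.

Run the algorithm with the generic answers. It makes countably many queries, so this is its true run for all $\theta$ outside a countable set. The output of this run has at most one weak limit, while the points $p_\theta$ are distinct. ∎

Call a set $\mathcal S$ of moment sequences *stable* if, whenever it contains the moments of $\mu$, it contains those of $q^2\mu$ for every real polynomial $q$. Say that problem (2.1) is *of type $\mathcal S$* if some linear subspace $E\subset D^\infty$ is invariant under $L$ and $U$, and all its vectors have moment sequences in $\mathcal S$.

**Corollary 3.4.** *For a stable set $\mathcal S$, the following are equivalent.*

*(i) Every sequence in $\mathcal S$ is determinate.*

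*(ii) Scheme (3.2), with $u=z_0=0$ and $v_n=Uz_n$, is well defined and converges strongly to the minimum norm solution of every problem of type $\mathcal S$.*

*(iii) Some algorithm converges weakly to a solution of every problem of type $\mathcal S$.*

*Proof.* Under (i), all iterates in (ii) stay in $E$, so Theorem 3.2 applies. Clearly (ii) implies (iii). If (i) fails, Theorem 3.3 gives problems of type $\mathcal S$ that contradict (iii). ∎

### 3.3. Upper complexity bounds

Determinacy is a qualitative property, and rates need a quantitative hypothesis. We now also allow a closed convex set $C\subset H$ whose projection can be queried; $C=H$ is permitted. We put $\Gamma=C\cap F(U)\cap\ker G$ and assume $\Gamma\neq\emptyset$. Let $p=P_\Gamma0$ and $R=\|p\|$.

For a sequence $1\le a_1\le a_2\le\cdots$, write
$$M_0=1,\qquad M_k=(a_1\cdots a_k)^2,\qquad \Sigma_N=\sum_{k=1}^N\frac1{a_k}.$$

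**Definition 3.5.** Let $K\ge1$. The problem is *$(a,K)$-tame* if there is a subspace $E\subset D^\infty$, invariant under $L$, $U$ and $P_C$, with seminorms $|\cdot|_k$ $(k\ge0)$ such that for all $z\in E$,

$$\|z\|\le|z|_0,\qquad |Lz|_k\le|z|_{k+1}, \tag{3.3}$$

$$|Vz|_k\le K\big(|z|_k+(1+|z|_0)M_k\big)\qquad\text{for }V\in\{U,P_C\}. \tag{3.4}$$

**Remark 3.6.** (1) If $G$ is bounded, the problem is tame. Take $E=H$, $a_k\equiv a=\max\{1,\|G\|\}$, $|z|_k=a^{2k}\|z\|$ and $K=\max\{1,2R\}$.

(2) Suppose $E$ is the algebraic orthogonal sum of *levels* $E_l$, $l\ge0$. Suppose $L=L_-+L_0+L_+$ on $E$, where the three terms change the level by $-1,0,1$. Assume their norms on $E_l$ are at most $a_{l+1}^2/4$, $a_{l+1}^2/2$ and $a_{l+1}^2/4$, respectively. Then (3.3) holds for
$$|z|_k^2=\sum_lW_{l,k}^2\|z_l\|^2,\qquad W_{l,k}=(a_{l+1}\cdots a_{l+k})^2 .$$
Indeed, $W_{l,k}$ is nondecreasing in $l$, and $a_{l+1}^2W_{l+1,k}=W_{l,k+1}$.

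The next method uses none of $a$, $K$, $R$ or the seminorms. Fix positive integers $\tau_0,\tau_1,\dots$. Start with $z_0=0$, step size $\gamma=1$ and counter $n=0$. Neither $\gamma$ nor $n$ is ever reset.

Block $j$ starts from $x=z_j$ and $\xi=0$, and repeats the *trial*

$$x^+=P_C\big(x-\gamma G^*(\xi+\gamma Gx)\big),\qquad \xi^+=\xi+\gamma Gx^+ . \tag{3.5}$$

The trial is *accepted* if

$$\gamma^2\|G(x^+-x)\|^2\le\|x^+-x\|^2+4^{-n}. \tag{3.6}$$

In that case $(x,\xi,n)$ is replaced by $(x^+,\xi^+,n+1)$. Otherwise $\gamma$ is halved.

The block ends when its accepted step sizes sum to $\tau_j$. They cannot overshoot, being nonincreasing powers of $1/2$. Let $x_j'$ be the last accepted point, and let $w_j\in C$ be the average of the accepted points of the block, weighted by their step sizes. Put

$$y_j=\tfrac12x_j'+\tfrac14w_j+\tfrac14Uw_j,\qquad z_{j+1}=\tfrac{j+1}{j+2}\,y_j . \tag{3.7}$$

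The method makes at most five queries per trial. The main difficulty is to show that the step sizes do not shrink too quickly.

**Lemma 3.7.** *For an $(a,K)$-tame problem, let $\sigma_N$ be the sum of the step sizes accepted in the first $N$ trials. Then $\Sigma_N\le c_1(1+\sigma_N)$, where $c_1$ depends only on $K$.*

*Proof.* Let $n_r$ be the number of steps of size $2^{-r}$ accepted in these trials. Fix $l\ge0$, and put $\Lambda=2^l/4$ and $m=m_l=\#\{k\le N:a_k\le\Lambda\}$. We claim that, with $c=c(K)$,

$$m_l\le c\Big(1+l+\sum_{r\le l}(l-r+1)n_r\Big). \tag{3.8}$$

If the size $2^{-l}$ is not rejected in the first $N$ trials, then $m_l\le N\le l+\sum_{r\le l}n_r$. So suppose that it is rejected, after $n$ accepted steps $\gamma_0,\dots,\gamma_{n-1}$. Then $n=\sum_{r\le l}n_r$.

*Upper estimate.* Call $z$ *$(b,k_0)$-bounded* if $|z|_k\le b\Lambda^{2k}$ for $0\le k\le k_0$. Then $Lz$ is $(b\Lambda^2,k_0-1)$-bounded. Since $M_k\le\Lambda^{2k}$ for $k\le m$, (3.4) shows that $Uz$ and $P_Cz$ are $(3Kb,k_0)$-bounded if $b\ge1$ and $k_0\le m$.

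Put $b_0=1$ and $b_{i+1}=9K^2(1+\gamma_i\Lambda)^3b_i$. We assert that after $i$ accepted steps, including the update (3.7) if a block has just ended:

- the current $x$ and all accepted points so far are $(b_i,m-2i)$-bounded;
- $G^*\xi$ is $(\Lambda b_i,m-2i)$-bounded.

This is clear for $i=0$. Assume it for $i$. By (3.5), for any trial size $\gamma$,

$$x^+\text{ is }\big(3K(1+\gamma\Lambda)^2b_i,\ m-2i-1\big)\text{-bounded}. \tag{3.9}$$

Hence $G^*\xi^+=G^*\xi+\gamma Lx^+$ is $\big(3K(1+\gamma\Lambda)^3\Lambda b_i,\ m-2i-2\big)$-bounded. The update (3.7) involves convex combinations and one application of $U$, so it costs at most another factor $3K$. This proves the assertion for $i+1$.

Let $h=x^+-x$ in the rejected trial, where $\gamma=1/(4\Lambda)$. Put $k=m-2n-1$. If $k<1$, then (3.8) holds. Otherwise (3.3) and (3.9) give
$$\|L^kh\|\le|h|_k\le6Kb_n\Lambda^{2k}.$$

*Lower estimate.* Since (3.6) fails, $s_1(h)>16\Lambda^2s_0(h)$ and $s_1(h)>16\Lambda^24^{-n}$. By the Cauchy–Schwarz inequality, the ratios $s_{i+1}(h)/s_i(h)$ are nondecreasing. Therefore
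$$\|L^kh\|=s_{2k}(h)^{1/2}\ge(4\Lambda)^{2k}2^{-n}.$$

Comparing the two estimates gives $16^{\,m-2n-1}\le6K2^nb_n$. For $\gamma_i=2^{-r}$ we have $1+\gamma_i\Lambda\le2^{l-r+1}$. Taking logarithms now yields (3.8).

Finally, multiply (3.8) by $2^{-l}$ and sum over $l\ge0$. The right side sums to $4c(1+\sigma_N)$. The left side is
$$\sum_{k\le N}\ \sum_{l:\,2^l\ge4a_k}2^{-l}\ \ge\ \frac{\Sigma_N}4 .$$
So we may take $c_1=16c$. ∎

**Theorem 3.8.** *Apply (3.5)–(3.7) to an $(a,K)$-tame problem. There is a constant $c_0$, depending only on $K$ and an upper bound for $R$, such that the following hold.*

*(a) If $\sum1/a_k=\infty$, then every block ends, $z_j\to p$, $w_j\to p$ and $Gw_j\to0$.*

*(b) Let $0<\delta\le\varepsilon\le1$ and $\tau_j\equiv\lceil\varepsilon/\delta\rceil$. If $\Sigma_N\ge c_0/(\varepsilon\delta)$, then the first $N$ trials produce a point $w_j\in C$ with $\|w_j-Uw_j\|\le\varepsilon$ and $\|Gw_j\|\le\delta$.*

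*(c) Let $U=I$, $\tau_j=2^j$ and $0<\delta\le1$. If $\Sigma_N\ge c_0/\delta$, then the first $N$ trials produce a point $w_j\in C$ with $\|Gw_j\|\le\delta$.*

*Proof.* The projection inequality for (3.5) and $Gp=0$ give
$$\|x^+-p\|^2\le\|x-p\|^2-\|x^+-x\|^2-2\gamma\langle\xi+\gamma Gx,Gx^+\rangle .$$
Adding the expansion of $\|\xi^+\|^2$, we obtain for an accepted trial
$$\begin{aligned}\|x^+-p\|^2+\|\xi^+\|^2&\le\|x-p\|^2+\|\xi\|^2-\|x^+-x\|^2+\gamma^2\|G(x^+-x)\|^2-\gamma^2\|Gx\|^2\\&\le\|x-p\|^2+\|\xi\|^2+4^{-n}.\end{aligned}$$

In block $j$ we have $n\ge j$, and at its end $\xi=\tau_jGw_j$. With $\Delta_j=\|z_j-p\|^2$ and $\zeta_j=\frac434^{-j}$, it follows that

$$\|w_j-p\|^2\le\Delta_j+\zeta_j,\qquad \|x_j'-p\|^2+\tau_j^2\|Gw_j\|^2\le\Delta_j+\zeta_j. \tag{3.10}$$

Put $w_j'=(w_j+Uw_j)/2$. Quasi-nonexpansiveness gives $\|w_j'-p\|^2\le\|w_j-p\|^2-\frac14\|w_j-Uw_j\|^2$. Since $y_j=(x_j'+w_j')/2$, we get

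$$\|y_j-p\|^2\le\Delta_j+\zeta_j-D_j, \tag{3.11}$$

where
$$D_j=\tfrac12\tau_j^2\|Gw_j\|^2+\tfrac18\|w_j-Uw_j\|^2+\tfrac14\|x_j'-w_j'\|^2 .$$

(a) By Lemma 3.7, $\sigma_N\to\infty$, so every block ends. If $D_j\to0$ along a subsequence, then $y_j-w_j$, $w_j-Uw_j$ and $Gw_j$ tend to $0$ along it. Since $w_j\in C$, the corresponding weak cluster points of $y_j$ lie in $\Gamma$. Apply Lemma 2.5 with $u=0$, $t_j=1/(j+2)$ and $\eta_j=\sqrt{\zeta_j}$, and then use (3.10).

(b) By convexity and (3.11),
$$(j+2)\Delta_{j+1}\le(j+1)(\Delta_j+\zeta_j-D_j)+R^2 .$$
Since $\Delta_0=R^2$ and $\sum_j(j+1)\zeta_j<3$, after $J$ blocks we have

$$(J+1)\Delta_J+\sum_{j<J}(j+1)D_j\le(J+1)R^2+3 . \tag{3.12}$$

Thus $\min_{j<J}D_j\le(2R^2+3)/J$. For $J=\lceil8(2R^2+3)/\varepsilon^2\rceil$, some $j<J$ has $D_j\le\varepsilon^2/8$, and this $w_j$ meets both tolerances. These blocks are complete once $\sigma_N\ge J\lceil\varepsilon/\delta\rceil$. That number is at most $(32R^2+50)/(\varepsilon\delta)$, so Lemma 3.7 gives the claim.

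(c) By (3.10) and (3.12), $\|Gw_j\|\le2^{-j}\sqrt{R^2+5}$. Block $j$ is complete once $\sigma_N\ge2^{j+1}$. Apply Lemma 3.7 again. ∎

### 3.4. Matching lower bounds

**Theorem 3.9.** *Let $H,H'$ be infinite-dimensional, and let $1\le a_1\le a_2\le\cdots$. Consider any algorithm that outputs a point $z$ after at most $N\ge1$ queries.*

*(a) Let $0<\delta\le\varepsilon\le1/28$ and $\Sigma_N\le1/(3072\,\varepsilon\delta)$. Then for some $(a,7)$-tame problem with $C=H$ and $R\le1$, we have $\|z-Uz\|>\varepsilon$ or $\|Gz\|>\delta$.*

*(b) Let $0<\delta\le1/8$ and $\Sigma_N\le1/(16\delta)$. Then for some $(a,7)$-tame problem with $U=I$, $C$ a hyperplane and $R\le1$, we have $z\notin C$ or $\|Gz\|>\delta$.*

*Proof.* In case (a), put $J=\lfloor1/(768\varepsilon^2)\rfloor$ and $\theta=2\varepsilon/\delta$. In case (b), put $J=1$ and $\theta=1/(4\delta)$. In both cases $J\ge1$, $\theta\ge2$ and $\Sigma_{N+1}\le2\Sigma_N\le J\theta/2$. Set $b=(3J)^{-1/2}$.

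**Step 1: the operator.** Divide $\{1,\dots,N+1\}$ greedily into maximal consecutive intervals on which $\sum1/a_k\le\theta$. Every interval except possibly the last has sum greater than $\theta-1\ge\theta/2$. So there are at most $J$ intervals.

To the interval $\{l+1,\dots,l'\}$ attach a path whose nodes have levels $l,l+1,\dots,l'$. Its edge $k$ joins a node $k^-$ of level $k-1$ to a node $k^+$ of level $k$. Different paths are disjoint, although the last node of one path has the same level as the first node of the next.

Give the two end nodes of each path mass $m_\nu=1$, and give an interior node of level $k$ mass $1/(\theta a_k)$. Each path then has total mass at most $3$. Choose orthonormal vectors $e_\nu\in H$ for the nodes and $f_k\in H'$ for the edges, and define
$$Y_\nu(z)=\frac{\langle z,e_\nu\rangle}{b\sqrt{m_\nu}},\qquad Gz=\sum_k\frac b2\sqrt{\frac{a_k}{\theta}}\,\big(Y_{k^+}(z)-Y_{k^-}(z)\big)f_k,\qquad p=b\sum_\nu\sqrt{m_\nu}\,e_\nu .$$
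Then $Gp=0$ and $\|p\|\le1$. By the Cauchy–Schwarz inequality, on each path

$$|Y_{\rm last}(z)-Y_{\rm first}(z)|\le2\theta\|Gz\|/b. \tag{3.13}$$

Both ends of edge $k$ have mass at least $1/(\theta a_k)$. So the two matrix entries of $G$ in row $k$ have modulus at most $a_k/2$.

Let $E=\operatorname{span}\{e_\nu\}$ and $a_*=a_{N+1}$. Apply Remark 3.6(2) with the truncated sequence $\min\{a_k,a_*\}$. The resulting seminorms satisfy (3.3), and also $W_{0,k}\le M_k$ and $|z|_{k+1}\le a_*^2|z|_k$. In particular $\|L\|\le a_*^2$.

**Step 2: the constraints.** In case (b) there is a single path. Let $C=\{z:Y_{\rm first}(z)=1\}$, which contains $p$. Its projection satisfies (3.4) with $K=1$.

In case (a), put $\delta_0=b/(8\theta)$. Since $b\ge16\varepsilon$, we have $\delta_0\ge\delta$. Define $U$ by three rules.

1. If $\|Gz\|>\delta_0$, let $Uz=z-a_*^{-2}Lz$.
2. If $\|Gz\|\le\delta_0$ and some path has $Y_{\rm first}(z)<\frac12$, let $Uz=z+\frac b2e_\nu$, where $\nu$ is the first node of the earliest such path.
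3. Otherwise let $Uz=p$.

No rule increases the distance to $p$. Since $G$ has finite rank, $\|Uz-z\|$ is bounded away from zero under rules 1 and 2. Hence $F(U)=\{p\}$, $U$ is quasi-nonexpansive, and $I-U$ is demiclosed at $0$. By (3.13), on each path,

$$\|Gz\|\le\delta_0\ \text{ and }\ Y_{\rm first}(z)\ge\tfrac12\quad\Longrightarrow\quad\langle z,e_{\rm last}\rangle\ge b/4. \tag{3.14}$$

We check (3.4) for each rule.

- Under rule 1, $|Uz|_k\le2|z|_k$.
- Under rule 2, the added vector has seminorm at most $M_k$ if $\nu$ has level $0$. Otherwise (3.14) applies to the preceding path, whose last node has the level of $\nu$. The added vector then has seminorm at most $2|z|_k$.
- Under rule 3, a path ending at level $l'$ contributes at most $3b^2W_{l',k}^2$ to $|p|_k^2$, and at least $b^2W_{l',k}^2/16$ to $|z|_k^2$. So $|p|_k\le7|z|_k$.

The problem is therefore $(a,7)$-tame.

**Step 3: hiding the last node.** Number the nodes consecutively, path after path, as $e_1,e_2,\dots$. There are at least $N+2$ of them. Relabel the edge vectors so that $f_i$ belongs to the edge from $e_i$ to $e_{i+1}$, when that edge exists.

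Let $i\le N$, and suppose $z\perp e_l$ for all $l>i$. Then $Gz$ is a combination of the $f_l$ with $l\le i$. Also $P_Cz-z$ and $Uz-z$ lie in $\operatorname{span}\{e_1,\dots,e_{i+1}\}$. For $U$ in case (a), this holds because (3.14) excludes rule 3 and forces $\nu\le i+1$ in rule 2. All the coefficients depend only on $\langle z,e_l\rangle$ for $l\le i$. Likewise, if $\xi\perp f_l$ for all $l\ge i$, then $G^*\xi$ is determined by $e_1,\dots,e_i$ and the $f_l$ with $l<i$.

We may therefore choose the vectors while the algorithm runs. Fix $e_1$. On receiving query $i$, choose $e_{i+1}$ and, if it exists, $f_i$ orthogonal to all vectors chosen or queried so far in their spaces, and then answer. At the end, choose the remaining vectors orthogonal to all of these and to the output $z$. Every answer is correct for the resulting problem, and $Y_{\rm last}(z)=0$ on the final path.

In case (a), if $\|Gz\|\le\delta$, then (3.14) shows that rule 2 applies. Hence $\|Uz-z\|=b/2>\varepsilon$. In case (b), if $z\in C$, then (3.13) gives $\|Gz\|\ge1/(2\sqrt3\,\theta)>\delta$. ∎

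**Remark 3.10.** Since $\Sigma_{5N}\le5\Sigma_N$, counting trials instead of queries changes only constants. So Theorems 3.8 and 3.9 match for fixed $K\ge7$, $R\le1$ and small $\delta\le\varepsilon$. For $a_k=k^\beta$ with $0\le\beta<1$, the optimal number of queries has order $(\varepsilon\delta)^{-1/(1-\beta)}$ for quasi-nonexpansive mappings and $\delta^{-1/(1-\beta)}$ for projections. For $a_k=k$, its logarithm has order $1/(\varepsilon\delta)$ and $1/\delta$, respectively.

The mapping in Theorem 3.9(a) is discontinuous, as the hypotheses of Theorem 1.1 allow. We do not claim that lower bound for nonexpansive mappings.

## 4. Some applications

### 4.1. Split equality problems for differential operators

Let $A$ and $B$ be first-order differential systems with real-analytic coefficients on a torus, with their maximal domains in $L^2$. Let $S$ and $T$ be the projections onto arbitrary closed convex sets, for example sets defined by pointwise bounds. Assume that (1.1) is consistent.

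On smooth functions, $L$ is a second-order operator with analytic coefficients. For a trigonometric polynomial $v$, Cauchy's estimates on $k$ nested complex strips give $\|L^kv\|\le(c_vk)^{2k}$ for $k\ge1$. Thus $v$ satisfies Carleman's condition.

We may therefore take $v_n$ in (3.2) to be a sufficiently long partial Fourier sum of $Uz_n$. Theorem 3.2 gives a sequence converging to a solution in the graph norms of $A$ and $B$. No ellipticity is needed, and no differential operator is inverted.

### 4.2. Variational inclusions and proximal problems

Resolvents of maximal monotone operators are nonexpansive, so they satisfy the demiclosedness condition. Under its assumption on the computed values, Theorem 3.2 therefore solves the consistent problem
$$0\in\mathcal Mx,\qquad 0\in\mathcal Ny,\qquad Ax=By$$
for maximal monotone $\mathcal M,\mathcal N$ and closed densely defined $A,B$. The same applies to the equilibrium and proximal problems of [16, Section 4].

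### 4.3. Flows in infinite networks

Consider a connected, locally finite, oriented graph and a nonempty finite set $V_0$ of vertices. The level of a vertex is its distance from $V_0$, and the level of an edge is the smaller level of its ends. Suppose that the degrees at level $l$ are $O((l+1)^{2\beta})$, where $0\le\beta\le1$.

We seek a square-summable flow $x$ and supply $y$ with $\operatorname{div}x=y$, each coordinate lying in a prescribed closed interval. Assume that a solution exists and that all intervals outside level $0$ contain $0$.

Take $G(x,y)=\operatorname{div}x-y$ on its maximal domain, $U=I$, and $E$ the finitely supported vectors. The operator $L$ changes levels by at most one and has norm $O((l+1)^{2\beta})$ on level $l$. So Remark 3.6(2) applies with $a_k=ck^\beta$. The projection $P_C$ acts coordinatewise, which gives $|P_Cz|_k\le|z|_k+\|P_C0\|M_k$.

By Theorem 3.8(c), for large $N$ the first $N$ trials produce a finitely supported pair that satisfies all the bounds and has
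$$\|\operatorname{div}x-y\|=\begin{cases}O(N^{\beta-1}),&\beta<1,\\ O(1/\log N),&\beta=1.\end{cases}$$

## 5. Examples

**Example 5.1.** We show that (1.2) can fail on a problem that (3.2) solves. Let $H=H'$ have the orthonormal basis $g,e_k,f_k$ $(k\ge1)$. Define a diagonal operator $G$, on its maximal domain, and a linear mapping $U$ by
$$Gg=g,\quad Ge_k=k!\,e_k,\quad Gf_k=0,$$
$$Ug=g,\quad Ue_k=0,\quad Uf_k=(e_{k+1}+f_{k+1})/\sqrt2 .$$
Then $U$ is nonexpansive, $F(U)=\mathbb Rg$ and $\Gamma=\{0\}$.

Run (1.2) from $z_1=u=g+f_1$, with any parameters satisfying (1.3) and any step sizes $0\le\gamma_n\le2\|Gz_n\|^2/\|Lz_n\|^2$. These steps give $\|u_n\|\le\|z_n\|$, so $\|z_n\|\le\sqrt2$.

The vector $z_n$ involves only indices up to $n$. For $n\ge2$, its coordinates along $e_n$ and $f_n$ both equal $\prod_{j<n}(\alpha_j/\sqrt2)$, which is at least $c^n$ for some $c>0$. Hence
$$\gamma_n\le\frac{2\|z_n\|}{\|Lz_n\|}\le\frac{2\sqrt2}{c^n(n!)^2},$$
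and so $\sum\gamma_n<\infty$. The coordinate $\pi_n=\langle z_n,g\rangle$ satisfies
$$|1-\pi_{n+1}|\le(1-t_n)|1-\pi_n|+\sqrt2\,\gamma_n .$$
Thus $\pi_n\to1$, and $z_n$ does not converge to the solution, even weakly.

Finitely supported vectors are determinate and are preserved by $L$ and $U$. So (3.2), with the same starting point and anchor and with $v_n=Uz_n$, converges strongly to $0$.

**Example 5.2.** Theorem 3.2 covers data whose moments grow faster than any prescribed sequence. Choose increasing numbers $\lambda_j\ge2^j$, and put
$$\mu=\delta_0+\sum_{j\ge1}\lambda_j^{-3j}\delta_{\lambda_j},$$
where $\delta_\lambda$ is the unit mass at $\lambda$. All moments are finite, and $s_k\ge\lambda_j$ for $3j<k\le3j+3$. They can therefore be made to grow arbitrarily fast.

Let $q$ be a polynomial of degree $d$, and let $q_n(\lambda)=\prod_{i\le n}(1-\lambda/\lambda_i)$. For $n\ge2d$,
$$\int\lambda q_n^2q^2\,d\mu\le c_q\sum_{j>n}\lambda_j^{2n+2d+1-3j}\le c_q\sum_{j>n}2^{-j}\to0 .$$
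Thus $\rho_1(q^2\mu)=0$, and $q^2\mu$ is determinate by Lemma 2.3.

Let $G$ be multiplication by $\sqrt\lambda$ on $L^2(\mu)$, and let $U$ be the projection onto $\{z:\int z\,d\mu=1\}$. With $u=z_0=0$ and $v_n=Uz_n$, all iterates of (3.2) are polynomials. They converge strongly to the unique solution, the indicator function of $\{0\}$. So the criterion of Corollary 3.4 cannot be replaced by a growth bound on the moments.

## References

[1] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver and Boyd, 1965.

[2] N. A. Caruso and A. Michelangeli, Convergence of the conjugate gradient method with unbounded operators, *Oper. Matrices* **16** (2022) 35–68.

[3] N. A. Caruso and A. Michelangeli, Krylov solvability of unbounded inverse linear problems, *Integral Equations Operator Theory* **93** (2021); arXiv:2001.08127.

[4] N. A. Caruso and A. Michelangeli, *Inverse Linear Problems on Hilbert Space and their Krylov Solvability*, Springer, 2021; arXiv:2104.08133.

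[5] Y. Censor and A. Segal, The split common fixed point problem for directed operators, *J. Convex Anal.* **16** (2009) 587–600.

[6] G. Chen and M. Teboulle, A proximal-based decomposition method for convex minimization problems, *Math. Program.* **64** (1994) 81–101.

[7] E. J. Craig, The N-step iteration procedures, *J. Math. and Phys.* **34** (1955) 64–73.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[9] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967) 957–961.

[10] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* **49** (1952) 409–436.

[11] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* **28** (2012) 085004.

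[12] Y. Malitsky and T. Pock, A first-order primal-dual algorithm with linesearch, *SIAM J. Optim.* **28** (2018) 411–432.

[13] D. Masson and W. K. McClary, Classes of $C^\infty$ vectors and essential self-adjointness, *J. Funct. Anal.* **10** (1972) 19–32.

[14] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, *J. Nonlinear Convex Anal.* **15** (2014) 809–818.

[15] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992) 153–175.

[16] Y. Shehu, F. U. Ogbuisi and O. S. Iyiola, Strong convergence theorem for solving split equality fixed point problem which does not involve the prior knowledge of operator norms, *Bull. Iranian Math. Soc.* **43** (2017) 349–371.

[17] B. Simon, The classical moment problem as a self-adjoint finite difference operator, *Adv. Math.* **137** (1998) 82–203.

[18] H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.* **66** (2002) 240–256.

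[19] J. Zhao, Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms, *Optimization* **64** (2015) 2619–2630.
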